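# A Note on the Convergence Proof of the Preconditioned Forward-Douglas–Rachford Splitting

Claude

*Autonomous unpublished manuscript*

### Abstract

We give a short, self-contained proof of Raguet's convergence theorem for the forward-Douglas–Rachford splitting, with any number of operators, preconditioners, variable relaxation and summable errors. The delicate part of that theorem is the weak convergence of the solution estimates, which are nonlinear images of the fixed-point iterates. It is usually obtained from a demiclosedness principle for several operators, or from the maximality of an auxiliary block operator. We show that neither is needed. Shifting one operator by a constant vector adds one term to the basic inequality of the method, and this term identifies the weak limit directly. The same computation gives the strong convergence statements. The only result of monotone operator theory required is Minty's theorem, which makes the algorithm well defined.

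## 1 Introduction and Motivation

Let $\mathcal H$ be a real Hilbert space. Raguet (2019) considers the inclusion

$$\text{find } x\in\operatorname{zer}\Big(\sum_{i=1}^nA_i+B+C\Big),\tag{P1}$$

in which the $A_i$ and $C$ are maximally monotone and $B$ is cocoercive, along with its counterpart for convex functionals,

$$\text{find } x\in\arg\min\ \sum_{i=1}^ng_i+f+h,\tag{P2}$$

in which $f$ is smooth. His *preconditioned forward-Douglas–Rachford* algorithm contains both the generalized forward-backward splitting (Raguet et al., 2013; Raguet and Landrieu, 2015) and the three-operator splitting of Davis and Yin (2017). His main theorem asserts weak convergence to a solution, and strong convergence under uniform monotonicity.

The algorithm updates an auxiliary variable $z_k$, and a resolvent turns this variable into the solution estimate $x_k$, called its *shadow*. Weak convergence of $z_k$ follows from a classical fixed-point argument. Resolvents are not weakly continuous in general, so the shadow requires more. The proofs known to us introduce a second tool at this stage, in order to identify its weak cluster points.

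The purpose of this note is to remove that second tool. We derive one identity, in proposition 3.1, and read from it the convergence of the auxiliary variable, the weak convergence of the shadow, and its strong convergence. No lemma is imported from the papers above, and the classical fixed-point argument is also proved in full.

No hypothesis is added, and the admissible step sizes are twice as large as in the original statement, an extension already known for three operators. One correction is unavoidable. As printed, theorem 3.1 of Raguet (2019) includes the current evaluation error in the convergent sequence, although its assumptions do not force this error to vanish. We prove convergence of the sequence without that error, which is what the original proof establishes, and we say exactly when the error can be put back (see remark 3.1).

In § 2, we review the earlier arguments and describe the idea. The statements and complete proofs are in § 3.

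## 2 The Shadow Sequence

In this section only, we take $n=1$ and a unit step size, and we suppose that $B$ is $\ell^{-1}$-cocoercive. With the resolvent notation $J_A=(\mathrm{Id}+A)^{-1}$, the exact iteration is

$$x_k=J_Cz_k,\qquad r_k=x_k-J_A(2x_k-z_k-Bx_k),\qquad z_{k+1}=z_k-\rho_kr_k.$$

### 2.1 Earlier Proofs Viewed as Closedness Arguments

The residual map $z\mapsto r$ is $(1-\ell/4)$-cocoercive. For $\ell<2$, this is the averagedness result of Davis and Yin (2017). For the range $\ell<4$, see Dao and Phan (2021) and Aragón-Artacho and Torregrosa-Belén (2022). The Krasnosel'skiĭ–Mann theorem then gives $r_k\to0$ and $z_k\rightharpoonup z$, and it remains to show that $J_Cz_k\rightharpoonup J_Cz$.

Even for $B=0$, this question stayed open from the work of Lions and Mercier (1979) until that of Svaiter (2011). The simplified proof of Svaiter (2018) relies on a theorem of Bauschke (2009) about weak limits in the graphs of several maximally monotone operators. Raguet (2019), following Davis and Yin, invokes a theorem of the same kind, after lifting $C$ to a maximally monotone operator on a product space.

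The simplest proof we know for three operators, and the closest to ours, is that of Aragón-Artacho and Torregrosa-Belén (2022). They establish the basic inequality directly. For the weak limits, they introduce on $\mathcal H^3$ the operator

$$\begin{pmatrix}C^{-1}&0&-\mathrm{Id}\\0&B^{-1}&-\mathrm{Id}\\ \mathrm{Id}&\mathrm{Id}&A\end{pmatrix},$$

deduce its maximality from a sum theorem, and use the weak-strong closedness of its graph along subsequences. Auxiliary maximally monotone operators or weak-strong closedness also underlie the more general analyses of Bredies et al. (2022), Dao et al. (2025) and Alcantara et al. (2026).

### 2.2 Shifting One Operator by a Constant

Replace $C$ by $C-v$, for a vector $v\in\mathcal H$. This changes $x=J_Cz$ into $x=J_C(z+v)$ and leaves the formula for $r$ as it is. If $\Delta$ denotes the difference between two evaluations, the usual computation now gives

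$$(1-\ell/4)\|\Delta r\|^2\le\langle\Delta z\mid\Delta r\rangle+\langle\Delta v\mid\Delta x\rangle.\tag{2.1}$$

The extra term tests the shadow against an arbitrary vector, which is what weak convergence asks for. When $(z_k,0)$ is compared with $(z,tv)$, the first inner product tends to zero. The second then bounds $\limsup_k\langle v\mid x_k\rangle$, and one lets $t$ decrease to zero. The shift is used only in the proof, never in the algorithm.

Without the shift, the computation is essentially that of Aragón-Artacho and Torregrosa-Belén (2022, lemma 3.2). Dividing by $t$ and letting it vanish is the classical device of Minty (1963) and Browder (1963). Our contribution, which we have not seen elsewhere, is to apply this device to the explicit map $(z,v)\mapsto(r,x)$. As a result, there is no auxiliary operator to prove maximal, no closedness theorem to invoke, and no subsequence of the shadow to extract.

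## 3 Convergence with Many Operators and Preconditioning

### 3.1 Algorithmic Scheme and Convergence Results

We write $\mathfrak S_+(\mathcal H)$ for the bounded selfadjoint positive operators on $\mathcal H$, and $\mathfrak S_{++}(\mathcal H)$ for the strongly positive ones. For such an $M$, we set $\|x\|_M^2=\langle Mx\mid x\rangle$. We fix closed subspaces $\mathcal H_1,\dots,\mathcal H_n$, with orthogonal projectors $P_1,\dots,P_n$, and an operator $L\in\mathfrak S_{++}(\mathcal H)$.

An operator $A$ is *uniformly monotone* on a subspace if $\langle u-u'\mid x-x'\rangle\ge\phi(\|x-x'\|)$ for all $x,x'$ in that subspace, $u\in Ax$ and $u'\in Ax'$, where $\phi\colon\mathbb R_+\to[0,+\infty]$ is nondecreasing and vanishes only at $0$.

The hypotheses for problem P1 are the following.

- **(H1)** $B\colon\mathcal H\to\mathcal H$ satisfies $\langle Bx-Bx'\mid x-x'\rangle\ge\|Bx-Bx'\|_{L^{-1}}^2$ for all $x,x'\in\mathcal H$.
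- **(H2)** $C$ and all $A_i$ are maximally monotone on $\mathcal H$, and $A_i=P_iA_iP_i$.
- **(H3)** Problem P1 has a solution.

For problem P2, with sri denoting the strong relative interior, they become:

- **(h1)** $f\colon\mathcal H\to\mathbb R$ is convex and differentiable, and $L^{-1}\nabla f$ is nonexpansive for $\|\cdot\|_L$.
- **(h2)** $h$ and all $g_i$ are proper, convex and lower semicontinuous, and $g_i=g_i\circ P_i$.
- **(h3)** Problem P2 has a solution, $0\in\operatorname{sri}(\operatorname{dom}h-\bigcap_i\operatorname{dom}g_i)$, and $0\in\operatorname{sri}(\operatorname{dom}g_i-\bigcap_{j<i}\operatorname{dom}g_j)$ for $i\ge2$.

The preconditioners are subject to two conditions.

- **(C1)** $\Gamma\in\mathfrak S_{++}(\mathcal H)$ leaves each $\mathcal H_i$ invariant, and $\ell\stackrel{\text{def}}=\|L^{1/2}\Gamma L^{1/2}\|<4$.
- **(C2)** Each $W_i\in\mathfrak S_+(\mathcal H)$ has kernel $\mathcal H_i^\perp$, is strongly positive on $\mathcal H_i$, and commutes with $\Gamma^{-1}$. Moreover, $\sum_iW_i=\mathrm{Id}$.

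Raguet (2019) assumes $\ell<2$ in C1. Below, $W_i^{-1}$ and the resolvent $J_i\stackrel{\text{def}}=J_{W_i^{-1}\Gamma A_i}$ are taken within $\mathcal H_i$.

---

**Algorithm 1** (preconditioned forward-Douglas–Rachford with errors). Choose starting points $z_{i,0}\in\mathcal H_i$ and relaxations $\rho_k\in\left]0,2-\ell/2\right[$. For $k\in\mathbb N$ and $1\le i\le n$, set

$$\begin{aligned}x_k&=J_{\Gamma C}\Big(\sum_{j=1}^nW_jz_{j,k}\Big),\qquad\tilde x_k=x_k+c_k,\\ z_{i,k+1}&=z_{i,k}+\rho_k\Big(J_i\big(2P_i\tilde x_k-z_{i,k}-\Gamma P_i(B\tilde x_k+b_k)\big)+a_{i,k}-P_i\tilde x_k\Big),\end{aligned}\tag{3.1}$$

where $a_{i,k}\in\mathcal H_i$ and $b_k,c_k\in\mathcal H$ are evaluation errors.

---

**Theorem 3.1.** *Assume H1–3 and C1–2, and suppose that*

*(i) $\sum_k\rho_k(2-\ell/2-\rho_k)=+\infty$, and*

*(ii) $\sum_k\rho_k\big(\sum_i\|a_{i,k}\|+\|b_k\|+\|c_k\|\big)<+\infty$.*

*Then $(x_k)$ converges weakly to a solution $x$ of problem P1. If $B$ or $C$ is uniformly monotone, then $x_k\to x$ strongly. If some $A_i$ is uniformly monotone on $\mathcal H_i$, then $P_ix_k\to P_ix$ strongly.*

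*These three conclusions carry over to $(\tilde x_k)$ if and only if, respectively, $c_k\rightharpoonup0$, $c_k\to0$ and $P_ic_k\to0$. In particular, they carry over whenever $\inf_k\rho_k>0$.*

**Corollary 3.1.** *Assume h1–3, C1–2, (i) and (ii), and run algorithm 1 with $A_i=\partial g_i$, $B=\nabla f$ and $C=\partial h$. Then theorem 3.1 holds for problem P2, with uniform convexity of $f$, of $h$ or of $g_{i|\mathcal H_i}$ in place of the corresponding uniform monotonicity.*

In this case, $J_{\Gamma C}$ and $J_i$ are the proximity operators of $h$ and $g_{i|\mathcal H_i}$ in the metrics $\Gamma^{-1}$ and $\Gamma^{-1}W_i$.

**Remark 3.1.** Raguet (2019) states his theorem 3.1 for $\tilde x_k$, but derives it from his theorem 3.2, which concerns $x_k$. The distinction matters when the relaxations approach zero. Take $\mathcal H=\mathcal H_1=\mathbb R$, $n=1$, $A_1=B=0$ and $L=\Gamma=W_1=1$, and let $C$ be the normal cone of $\{0\}$. Let $(\rho_k,c_k)$ equal $(1,0)$ for even $k$ and $(2^{-k},1)$ for odd $k$, with no other errors. All the assumptions hold and $x_k=0$, but $\tilde x_k$ alternates between $0$ and $1$.

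### 3.2 Convergence Proof

We first check that the resolvents are well defined. Since $\Gamma$ is selfadjoint and leaves $\mathcal H_i$ invariant, it commutes with $P_i$. On $\mathcal H_i$, the operator $M_i\stackrel{\text{def}}=\Gamma^{-1}W_i$ is a product of commuting strongly positive operators, so $M_i\in\mathfrak S_{++}(\mathcal H_i)$.

By H2, $A_i=A_iP_i$ takes its values in $\mathcal H_i$. A pair in $\mathcal H_i^2$ that is monotonically related to the restriction $A_{i|\mathcal H_i}$ is therefore monotonically related to $A_i$. Hence this restriction is maximally monotone on $\mathcal H_i$.

By the theorem of Minty (1962), the resolvent of a maximally monotone operator is single-valued, everywhere defined and nonexpansive. Applied in the metrics $\Gamma^{-1}$ and $M_i$, it shows that $J_{\Gamma C}$ and $J_i=J_{M_i^{-1}A_i}$ have these properties in the respective norms. Note also that $B$ is Lipschitz continuous by H1.

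Endow $\boldsymbol{\mathcal H}\stackrel{\text{def}}=\mathcal H_1\times\dots\times\mathcal H_n$ with the inner product $\langle\boldsymbol z\mid\boldsymbol z'\rangle=\sum_i\langle M_iz_i\mid z_i'\rangle$, and set

$$\Sigma\boldsymbol z=\sum_iW_iz_i,\qquad Ex=(P_ix)_i,\qquad\boldsymbol J\boldsymbol z=(J_iz_i)_i.$$

Condition C2 gives

$$\Sigma E=\mathrm{Id}\qquad\text{and}\qquad\langle\boldsymbol z\mid Ex\rangle=\langle\Gamma^{-1}\Sigma\boldsymbol z\mid x\rangle.\tag{3.2}$$

With each pair $(\boldsymbol z,v)\in\boldsymbol{\mathcal H}\times\mathcal H$, we associate

$$x=J_{\Gamma C}(\Sigma\boldsymbol z+\Gamma v),\qquad\boldsymbol q=E\Gamma Bx,\qquad\boldsymbol y=\boldsymbol J(2Ex-\boldsymbol z-\boldsymbol q),\qquad\boldsymbol r=Ex-\boldsymbol y,\tag{3.3}$$

and we write $X(\boldsymbol z,v)\stackrel{\text{def}}=x$ and $R(\boldsymbol z,v)\stackrel{\text{def}}=\boldsymbol r$. The two resolvent equations mean that

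$$x+\Gamma u_0=\Sigma\boldsymbol z+\Gamma v\qquad\text{and}\qquad\boldsymbol y+\boldsymbol u=2Ex-\boldsymbol z-\boldsymbol q\tag{3.4}$$

for some $u_0\in Cx$ and $u_i\in A_iy_i$, where $\boldsymbol u\stackrel{\text{def}}=(M_i^{-1}u_i)_{1\le i\le n}$.

**Proposition 3.1.** *Take two pairs in $\boldsymbol{\mathcal H}\times\mathcal H$, and let $\Delta$ denote the difference between the quantities associated with them. The nonnegative numbers*

$$p_A=\sum_{i=1}^n\langle\Delta u_i\mid\Delta y_i\rangle,\qquad p_B=\langle\Delta(Bx)\mid\Delta x\rangle,\qquad p_C=\langle\Delta u_0\mid\Delta x\rangle$$

*satisfy*

$$p_A+p_B+p_C=\langle\Delta\boldsymbol z+\Delta\boldsymbol q-\Delta\boldsymbol r\mid\Delta\boldsymbol r\rangle+\langle\Delta v\mid\Delta x\rangle.\tag{3.5}$$

*Consequently,*

$$(1-\ell/4)\|\Delta\boldsymbol r\|^2\le\langle\Delta\boldsymbol z\mid\Delta\boldsymbol r\rangle+\langle\Delta v\mid\Delta x\rangle.\tag{3.6}$$

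*Proof.* By equations 3.2 and 3.4, and since $\boldsymbol y=Ex-\boldsymbol r$,

$$\begin{aligned}p_A&=\langle E\Delta x+\Delta\boldsymbol r-\Delta\boldsymbol z-\Delta\boldsymbol q\mid E\Delta x-\Delta\boldsymbol r\rangle,\\ p_B&=\langle\Delta\boldsymbol q\mid E\Delta x\rangle,\\ p_C&=\langle\Delta\boldsymbol z-E\Delta x\mid E\Delta x\rangle+\langle\Delta v\mid\Delta x\rangle.\end{aligned}$$

In the sum, all terms containing $E\Delta x$ cancel, which leaves equation 3.5. Next, equation 3.2, the definition of $\ell$ and H1 give

$$\|\Delta\boldsymbol q\|^2=\|\Delta(Bx)\|_\Gamma^2\le\ell\,\|\Delta(Bx)\|_{L^{-1}}^2\le\ell\,p_B.$$

Hence $\langle\Delta\boldsymbol q\mid\Delta\boldsymbol r\rangle\le\sqrt{\ell p_B}\,\|\Delta\boldsymbol r\|\le p_B+\frac\ell4\|\Delta\boldsymbol r\|^2$. Inserting this into equation 3.5 and using $p_A+p_C\ge0$ yields inequality 3.6. ∎

The next proposition is the usual correspondence between solutions and fixed points.

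**Proposition 3.2.** *The solutions of problem P1 are the points $X(\boldsymbol z,0)$ with $R(\boldsymbol z,0)=0$.*

*Proof.* We have $X(\boldsymbol z,0)=x$ and $R(\boldsymbol z,0)=0$ exactly when equation 3.4 holds with $v=0$ and $\boldsymbol y=Ex$. This means that

$$\Sigma\boldsymbol z=x+\Gamma u_0\qquad\text{and}\qquad\boldsymbol z=Ex-E\Gamma Bx-\boldsymbol u$$

for some $u_0\in Cx$ and $u_i\in A_iP_ix=A_ix$. The second equation merely defines $\boldsymbol z$. Since $\Sigma\boldsymbol u=\Gamma\sum_{i=1}^nu_i$, substituting it turns the first into $\sum_{i=1}^nu_i+Bx+u_0=0$. ∎

We also need the inexact Krasnosel'skiĭ–Mann theorem (see Combettes, 2004, lemma 5.1), written here for a cocoercive residual. We include its standard proof, which ends with the argument of Opial (1967).

**Lemma 3.1.** *Let $F$ be a map from a Hilbert space to itself which has a zero and satisfies $\langle Fz-Fz'\mid z-z'\rangle\ge\theta\|Fz-Fz'\|^2$ for all $z,z'$, with $\theta>0$. Let $z_{k+1}=z_k-\rho_kFz_k+e_k$, where $0<\rho_k<2\theta$, $\sum_k\rho_k(2\theta-\rho_k)=+\infty$ and $\sum_k\|e_k\|<+\infty$. Then $Fz_k\to0$, and $(z_k)$ converges weakly to a zero of $F$.*

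*Proof.* We use twice that a nonnegative sequence converges if its increments are bounded above by a summable sequence. Set $w_k=z_k-\rho_kFz_k$ and $\tau_k=\rho_k(2\theta-\rho_k)$. For any zero $z$, expanding the square gives

$$\|w_k-z\|^2\le\|z_k-z\|^2-\tau_k\|Fz_k\|^2.$$

Thus $\|z_{k+1}-z\|\le\|z_k-z\|+\|e_k\|$, and $\|z_k-z\|$ converges. It follows that $\tau_k\|Fz_k\|^2\le\|z_k-z\|^2-\|z_{k+1}-z\|^2+O(\|e_k\|)$. Summing over $k$ shows that $\liminf_k\|Fz_k\|=0$.

With $d_k=Fw_k-Fz_k$, we have

$$\rho_k\big(\|Fw_k\|^2-\|Fz_k\|^2\big)=\rho_k\|d_k\|^2-2\langle d_k\mid w_k-z_k\rangle\le(\rho_k-2\theta)\|d_k\|^2\le0.$$

As $F$ is $\theta^{-1}$-Lipschitz, $\|Fz_{k+1}\|\le\|Fz_k\|+\theta^{-1}\|e_k\|$. So $\|Fz_k\|$ converges, and its limit is zero.

Let $z$ be a weak cluster point of the bounded sequence $(z_k)$. Passing to the limit along a subsequence in $\theta\|Fz_k-Fz\|^2\le\langle Fz_k-Fz\mid z_k-z\rangle$ gives $Fz=0$. If $z'$ is also a weak cluster point, then $\|z_k-z\|^2-\|z_k-z'\|^2$ converges, and hence so does $\langle z_k\mid z-z'\rangle$. Therefore $\langle z\mid z-z'\rangle=\langle z'\mid z-z'\rangle$, that is, $z=z'$. ∎

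We can now prove convergence for every summable perturbation of the exact iteration. Part (b) is the step that replaces the closedness arguments of § 2.1.

**Theorem 3.2.** *Assume H1–3 and C1–2, and let $\rho_k\in\left]0,2-\ell/2\right[$ satisfy assumption (i) of theorem 3.1. Suppose that*

$$\boldsymbol z_{k+1}=\boldsymbol z_k-\rho_kR(\boldsymbol z_k,0)+\boldsymbol e_k,\qquad\sum_k\|\boldsymbol e_k\|<+\infty,\tag{3.7}$$

*and let $x_k,\boldsymbol q_k,\boldsymbol y_k,\boldsymbol r_k$ be associated with $(\boldsymbol z_k,0)$ by equation 3.3. Then*

*(a) $\boldsymbol r_k\to0$ and $\boldsymbol z_k\rightharpoonup\boldsymbol z$, where $R(\boldsymbol z,0)=0$ and $x\stackrel{\text{def}}=X(\boldsymbol z,0)$ solves problem P1;*

*(b) $x_k\rightharpoonup x$;*

*(c) $x_k\to x$ if $B$ or $C$ is uniformly monotone, and $P_ix_k\to P_ix$ if $A_i$ is uniformly monotone on $\mathcal H_i$.*

*Proof.* (a). By inequality 3.6 with $\Delta v=0$, the map $R(\cdot,0)$ is $\theta$-cocoercive with $\theta=1-\ell/4$. It has a zero by H3 and proposition 3.2. Apply lemma 3.1, and then proposition 3.2 to the limit.

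(b). Fix $v\in\mathcal H$ and $t>0$. For the pairs $(\boldsymbol z_k,0)$ and $(\boldsymbol z,tv)$, inequality 3.6 gives

$$t\,\langle v\mid x_k-X(\boldsymbol z,tv)\rangle\le\langle\boldsymbol z_k-\boldsymbol z\mid\boldsymbol r_k-R(\boldsymbol z,tv)\rangle.$$

The right-hand side tends to zero, because $\boldsymbol z_k-\boldsymbol z$ is bounded and weakly null, $\boldsymbol r_k\to0$, and $R(\boldsymbol z,tv)$ does not depend on $k$. Hence

$$\limsup_k\,\langle v\mid x_k\rangle\le\langle v\mid X(\boldsymbol z,tv)\rangle.$$

As $t\downarrow0$, this bound tends to $\langle v\mid x\rangle$ by continuity of $J_{\Gamma C}$. The same holds for $-v$, so $\langle v\mid x_k\rangle\to\langle v\mid x\rangle$.

(c). For the pairs $(\boldsymbol z_k,0)$ and $(\boldsymbol z,0)$, identity 3.5 reads

$$p_{A,k}+p_{B,k}+p_{C,k}=\langle\boldsymbol z_k-\boldsymbol z+E\Gamma(Bx_k-Bx)-\boldsymbol r_k\mid\boldsymbol r_k\rangle.$$

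The first argument of the inner product is bounded, so the right-hand side tends to zero. Being nonnegative, $p_{B,k}$, $p_{C,k}$ and each of the $n$ summands of $p_{A,k}$ tend to zero as well.

If $B$ or $C$ is uniformly monotone, then $\phi(\|x_k-x\|)\to0$, and so $x_k\to x$. If $A_i$ is uniformly monotone on $\mathcal H_i$, then likewise $y_{i,k}\to P_ix$, and so $P_ix_k=y_{i,k}+r_{i,k}\to P_ix$. ∎

It remains to deduce the statements of § 3.1.

*Proof of theorem 3.1.* Let $\boldsymbol z_k=(z_{i,k})_i$ be generated by equation 3.1, and set $\boldsymbol e_k=\boldsymbol z_{k+1}-\boldsymbol z_k+\rho_kR(\boldsymbol z_k,0)$. Since $\Gamma P_i=P_i\Gamma$ and $\boldsymbol J$ is nonexpansive,

$$\|\boldsymbol e_k\|\le\rho_k\Big(\|(a_{i,k})_i\|+3\|Ec_k\|+\big\|E\Gamma\big(B(x_k+c_k)-Bx_k+b_k\big)\big\|\Big).$$

This is summable by (ii), because $B$ is Lipschitz continuous and $E$, $\Gamma$ and the $M_i$ are bounded. Theorem 3.2 therefore applies. The assertions on $\tilde x_k=x_k+c_k$ follow at once, and (ii) forces $c_k\to0$ when $\inf_k\rho_k>0$. ∎

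*Proof of corollary 3.1.* We use four standard facts of convex analysis (Bauschke and Combettes, 2017, chapters 16, 18, 20 and 22).

First, a nonexpansive gradient of a convex functional is $1$-cocoercive (the Baillon–Haddad theorem). In the metric $L$, this turns h1 into H1.

Second, the subdifferential of a proper, convex, lower semicontinuous functional is maximally monotone. As $g_i$ is invariant under translations along $\mathcal H_i^\perp$, we also have $\partial g_i=P_i\,\partial g_i\,P_i$, whence H2.

Third, two such functionals satisfy $\partial(g+g')=\partial g+\partial g'$ whenever $0\in\operatorname{sri}(\operatorname{dom}g-\operatorname{dom}g')$. Applied repeatedly under h3, this shows that problems P1 and P2 have the same solutions, whence H3.

Fourth, a uniformly convex functional has a uniformly monotone subdifferential. Theorem 3.1 now gives all the claims. ∎

## 4 Conclusion

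The computation that makes the forward-Douglas–Rachford iteration converge also identifies the weak limit of its shadow, provided that it is carried out with a constant shift of $C$. Written in the preconditioned metric, it handles any number of operators without lifting $C$ to the product space. The whole convergence theorem thus rests on identity 3.5 and the Krasnosel'skiĭ–Mann lemma.

## References

J. H. Alcantara, M. N. Dao, and A. Takeda. A splitting framework for composite semimonotone inclusions. arXiv:2608.16609, 2026.

F. J. Aragón-Artacho and D. Torregrosa-Belén. A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes. *Set-Valued and Variational Analysis*, 30:1011–1029, 2022. arXiv:2108.01318.

H. H. Bauschke. A note on the paper by Eckstein and Svaiter on "General projective splitting methods for sums of maximal monotone operators". *SIAM Journal on Control and Optimization*, 48(4):2513–2515, 2009.

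H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, second edition, 2017.

K. Bredies, E. Chenchene, D. A. Lorenz, and E. Naldi. Degenerate preconditioned proximal point algorithms. *SIAM Journal on Optimization*, 32(3):2376–2401, 2022.

F. E. Browder. Nonlinear elliptic boundary value problems. *Bulletin of the American Mathematical Society*, 69:862–874, 1963.

P. L. Combettes. Solving monotone inclusions via compositions of nonexpansive averaged operators. *Optimization*, 53(5-6):475–504, 2004.

M. N. Dao and H. M. Phan. An adaptive splitting algorithm for the sum of two generalized monotone operators and one cocoercive operator. *Fixed Point Theory and Algorithms for Sciences and Engineering*, 2021.

M. N. Dao, M. K. Tam, and T. D. Truong. A general approach to distributed operator splitting. arXiv:2504.14987, 2025.

D. Davis and W. Yin. A three-operator splitting scheme and its optimization applications. *Set-Valued and Variational Analysis*, 25(4):829–858, 2017.

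P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 16(6):964–979, 1979.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

G. J. Minty. On a "monotonicity" method for the solution of nonlinear equations in Banach spaces. *Proceedings of the National Academy of Sciences*, 50:1038–1041, 1963.

Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bulletin of the American Mathematical Society*, 73:591–597, 1967.

H. Raguet. A note on the forward-Douglas–Rachford splitting for monotone inclusion and convex optimization. *Optimization Letters*, 13(4):717–740, 2019. First posted on arXiv in April 2017; theorem numbers refer to the arXiv text.

H. Raguet, J. Fadili, and G. Peyré. A generalized forward-backward splitting. *SIAM Journal on Imaging Sciences*, 6(3):1199–1226, 2013.

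H. Raguet and L. Landrieu. Preconditioning of a generalized forward-backward splitting and application to optimization on graphs. *SIAM Journal on Imaging Sciences*, 8(4):2706–2739, 2015.

B. F. Svaiter. On weak convergence of the Douglas–Rachford method. *SIAM Journal on Control and Optimization*, 49(1):280–287, 2011.

B. F. Svaiter. A simplified proof of weak convergence in Douglas–Rachford method to a solution of the underlying inclusion problem. arXiv:1809.00967, 2018.
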